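# The convex hull property of depth medians for fuzzy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the real line, the 1-medians of a fuzzy random variable are its support medians, so they cannot leave the range of the data. In $\mathbb R^p$ there may be no support median, and we ask whether a 1-median can then leave the convex hull of the data. We prove that it cannot, and that the same holds for all $\rho_r$-medians, $1\le r<\infty$. The tool is an explicit compression of convex sets into a halfspace which preserves inclusion and does not increase distances. The result is sharp in two respects. For 1-medians, it holds level by level if and only if $p\le2$. For $p\ge3$ and $r\ne2$, it fails if the uniform distribution on directions is replaced by any other measure of full support, apart from those obtained by a linear change of coordinates.

## 1. Introduction

A location estimator is expected to respect the convex constraints that all observations satisfy. If every observed fuzzy set is supported in the simplex of compositions, for instance, the median should not give positive membership to a vector with a negative entry. This is the *convex hull property*. Its failure for the coordinate-wise median is one of the reasons given by González-De La Fuente, Nieto-Reyes and Terán [6] for studying depth medians of fuzzy data.

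The 1-median of Sinova et al. [14] minimizes the expected $L^1$ distance between support functions. It is proved in [6] that, in $\mathbb R$, the 1-medians are exactly the *support medians*, whose support function is a univariate median at each direction and level. The convex hull property follows at once. However, [6] also exhibits three points of $\mathbb R^2$ with no support median. A 1-median must then compromise between directions, and it might overshoot the data in some of them in order to fit better in others.

There is reason to expect overshooting. In a normed space of dimension at least three, every weighted finite sample has a median in its convex hull only if the norm is Euclidean; see Durier [5], Benítez et al. [2] and Moran et al. [11]. The positive results for fuzzy data in $\mathbb R^p$ that we know of concern Hilbertian metrics, for which M-estimators are weighted means of the observations [15]. The $L^r$-type depths are studied in [7] and the consistency of Tukey medians in [8]. To our knowledge, the position of $L^r$-type medians relative to the data has not been considered for $p>1$ and $r\neq2$.

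We show that the convex hull property holds for every $p$ and $r$, and we determine how far it extends to individual levels and to other weightings of the directions.

Section 2 fixes the notation and Section 3 defines the compression. The results are stated in Section 4 and proved in Section 5. Section 6 contains some final comments.

## 2. Preliminaries

We assume $p\ge2$ and $r\in[1,\infty)$. For a non-empty closed convex set $C\subseteq\mathbb R^p$, let $\mathcal K_c(C)$ be the class of its non-empty compact convex subsets. The support function of $K$ is $s_K(u)=\max_{y\in K}\langle y,u\rangle$, $u\in\mathbb R^p$, and we put $s_\emptyset=-\infty$. Every finite sublinear function on a linear subspace is the support function of a compact convex subset of it [13].

The class $\mathcal F_c(C)$ consists of the fuzzy sets $A$ whose levels $A_\alpha=\{A\ge\alpha\}$, $\alpha\in(0,1]$, and $A_0=\operatorname{clo}\{A>0\}$ belong to $\mathcal K_c(C)$. We write $s_A(u,\alpha)=s_{A_\alpha}(u)$ and identify crisp sets with their indicator functions.

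A decreasing family in $\mathcal K_c(\mathbb R^p)$ indexed by $[0,1]$ is the family of levels of a fuzzy set exactly when it is left-continuous on $(0,1]$ and right-continuous at $0$ in the Hausdorff metric. Any decreasing family can be brought to that form by changing countably many members. This affects no integral in $\alpha$, and we do it without mention.

### 2.1. Metrics

For a finite Borel measure $\mu$ with full support on the unit sphere $\mathbb S^{p-1}$, let
$$\rho_{r,\mu}(A,B)=\Big(\int_0^1\!\!\int_{\mathbb S^{p-1}}|s_A(u,\alpha)-s_B(u,\alpha)|^r\,d\mu(u)\,d\alpha\Big)^{1/r}.$$
The uniform distribution $\mu=\mathcal V_p$ gives the usual metric $\rho_r$ [4, 16].

If $y\in K$, then $|s_K|\ge\langle y,\cdot\rangle_+$, so $\rho_{r,\mu}(K,\{0\})\ge c\|y\|$ for a constant $c>0$. By Blaschke's selection theorem, closed balls of $(\mathcal K_c(\mathbb R^p),\rho_{r,\mu})$ are therefore compact, and the topology is the Hausdorff one. Selection at rational levels and dominated convergence show that $(\mathcal F_c(C),\rho_r)$ is compact when $C$ is.

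The *average of $A$* over an interval $I\subseteq[0,1]$ is the set $\bar A_I$ with support function $|I|^{-1}\int_Is_A(\cdot,\alpha)\,d\alpha$. For crisp $K$, Jensen's inequality gives
$$|I|\,\rho_{r,\mu}(\bar A_I,K)^r\le\int_I\rho_{r,\mu}(A_\alpha,K)^r\,d\alpha.\tag{1}$$

### 2.2. Depth medians

Let $L^1[\mathcal F_c(\mathbb R^p)]$ be the class of fuzzy random variables $\mathcal X$ with $\mathrm E[\max_{y\in\mathcal X_0}\|y\|]<\infty$. A *$\rho_{r,\mu}$-median* of $\mathcal X$ is a minimizer of $\mathrm E[\rho_{r,\mu}(\cdot,\mathcal X)]$ over $\mathcal F_c(\mathbb R^p)$.

For $\mu=\mathcal V_p$ these are the maximizers of the $r$-natural depth $D_r(\cdot;\mathcal X)=(1+\mathrm E[\rho_r(\cdot,\mathcal X)])^{-1}$ of [7], and they form the set $\operatorname{Med}(\mathcal X;D_r)$. The set of 1-medians is $\operatorname{Med}_1(\mathcal X)=\operatorname{Med}(\mathcal X;D_1)$.

## 3. Definition of the compression

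Let $H$ be a closed halfspace. After a translation, $H=\{y:\langle y,e\rangle\le0\}$ with $\|e\|=1$. Given a set that protrudes from $H$, we look for a subset of $H$ that is at least as close to every member of $\mathcal K_c(H)$.

Neither intersection with $H$ nor the nearest-point projection works. Both send the segment $K=[0,e]$ to $\{0\}$. If $L_j\subseteq H$ is the ball with centre $-je$ and radius $j$, then dominated convergence gives
$$\rho_1(\{0\},L_j)-\rho_1(K,L_j)\longrightarrow\int s_K\,d\mathcal V_p>0.$$
The protruding part must therefore be spread along the boundary $e^\perp$ of $H$.

Each unit vector $\theta\in e^\perp$ determines a meridian of the sphere, formed by the directions of $\theta+te$, $t\in\mathbb R$. Put
$$w(t)=(1+t^2)^{-(p+r)/2},\qquad W(a)=\int_a^\infty w(t)\,dt.$$
If $\Phi$ is continuous and positively homogeneous of degree $r$, spherical coordinates give
$$\int\Phi\,d\mathcal V_p=c_p\int\!\!\int_{\mathbb R}\Phi(\theta+te)\,w(t)\,dt\,d\theta,\tag{2}$$
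where $c_p>0$ and $d\theta$ is the uniform distribution on the unit sphere of $e^\perp$.

For $K\in\mathcal K_c(\mathbb R^p)$ with $K\not\subseteq H$, and $x\in e^\perp$, define
$$M_K(x)=\inf_{-\infty\le a<\infty}\ \frac1{W(a)}\int_a^\infty s_K(x+t\|x\|e)\,w(t)\,dt.\tag{3}$$
Infima do not preserve convexity in general. The next result depends on the particular form of $w$.

**Proposition 3.1.** *$M_K$ is the support function of a set $F_K\in\mathcal K_c(e^\perp)$, and $K\cap e^\perp\subseteq F_K$.*

**Definition 3.2.** The *compression* of $K$ into $H$, of order $r$, is
$$T_HK=\operatorname{conv}\big((K\cap H)\cup F_K\big),$$
where $F_K=\emptyset$ and $M_K=-\infty$ if $K\subseteq H$.

**Example 3.3.** Let $p=3$, $r=1$ and $K=[0,e]$. The infimum in (3) is attained at $a=-\infty$ and equals $\|x\|/\pi$. The segment is thus flattened into a disc of radius $1/\pi$, which has the same mean width.

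## 4. Main results

A *retraction* onto a subclass is a map into that subclass which fixes each of its elements.

**Theorem 4.1.** *The map $T_H$ is an inclusion-preserving retraction of $\mathcal K_c(\mathbb R^p)$ onto $\mathcal K_c(H)$, and*
$$\rho_r(T_HK,T_HL)\le\rho_r(K,L)\qquad\text{for all }K,L\in\mathcal K_c(\mathbb R^p).$$
*More generally, for every non-empty closed convex set $C$ there is an inclusion-preserving, $\rho_r$-nonexpansive retraction onto $\mathcal K_c(C)$. Applied to each level, it gives a $\rho_r$-nonexpansive retraction of $\mathcal F_c(\mathbb R^p)$ onto $\mathcal F_c(C)$.*

This implies that, if a median exists, some median lies in the convex hull of the data. In fact they all do, even for $r=1$, where strict convexity is not available.

**Theorem 4.2.** *Let $\mathcal X\in L^1[\mathcal F_c(\mathbb R^p)]$ and let $C$ be a closed convex set with $\mathcal X_0\subseteq C$ almost surely. Then, for every $r\in[1,\infty)$,*
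$$A_0\subseteq C\qquad\text{for all }A\in\operatorname{Med}(\mathcal X;D_r).$$
*If $C$ is bounded, $\operatorname{Med}(\mathcal X;D_r)$ is non-empty.*

The proof applies unchanged to the minimizers of $\mathrm E[\chi(\rho_r(\cdot,\mathcal X))]$, for any continuous strictly increasing $\chi$ making the infimum finite. It therefore also covers the $r$-natural raised depths of [7].

In the real line, the identification with support medians gives more: each level of a 1-median lies in the closed convex hull of the corresponding levels of the data. This survives in the plane, although support medians do not.

**Theorem 4.3.** *Let $\mathcal X\in L^1[\mathcal F_c(\mathbb R^2)]$, $\beta\in[0,1)$, and let $C$ be a closed convex set with $\mathcal X_\beta\subseteq C$ almost surely. Then $A_\alpha\subseteq C$ for all $A\in\operatorname{Med}_1(\mathcal X)$ and $\alpha>\beta$. In particular, if $\mathcal X$ takes finitely many values $X_1,\dots,X_n$, then*
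$$A_\alpha\subseteq\operatorname{conv}\big((X_1)_\alpha\cup\dots\cup(X_n)_\alpha\big)\qquad\text{for all }\alpha\in[0,1].$$

In every higher dimension, three observations suffice to refute that statement.

**Example 4.4.** Let $p\ge3$, let $e_1,e_2,e_3$ be orthonormal, and let $\Pi=\operatorname{span}(e_1,e_2)$. Put
$$y_1=e_1,\quad y_2=-e_1,\quad y_3=e_2,\quad v=\tfrac12e_2+\tfrac14e_3,\quad K=\operatorname{conv}\{y_1,y_2,v\}.$$
For $i=1,2$, let $X_i$ have level $K$ for $\alpha\le1-\varepsilon$ and level $\{y_i\}$ for $\alpha>1-\varepsilon$. Let $X_3=\{y_3\}$, and let $\mathcal X$ be uniform on $\{X_1,X_2,X_3\}$. All levels of the data above $1-\varepsilon$ lie in $\Pi$. We claim that, for small $\varepsilon$, no 1-median has this property.

Suppose that such a 1-median $A$ exists along a sequence $\varepsilon\to0$. Let $P$ and $Q$ be its averages over $[0,1-\varepsilon]$ and $(1-\varepsilon,1]$, so that $Q\subseteq P\cap\Pi$. Compare $A$ with the fuzzy set whose levels on those intervals are $K$ and $\{v\}$. By (1) and the triangle inequality,
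$$(1-\varepsilon)\rho_1(P,K)+\varepsilon\sum_i\rho_1(Q,\{y_i\})\le\varepsilon\sum_i\rho_1(\{v\},\{y_i\}).$$
Hence $P\to K$, and a subsequence of the sets $Q$ converges to some $Q^*\subseteq K\cap\Pi=[y_1,y_2]$.

Let $q$ be the midpoint of $Q^*$, and write $\rho_1(\{y\},\{z\})=c\|y-z\|$. The odd part of $s_{Q^*}$ is $\langle q,\cdot\rangle$, so $\rho_1(Q^*,\{y_i\})\ge c\|q-y_i\|$. We reach the contradiction
$$3\le\sum_i\|q-y_i\|\le\sum_i\|v-y_i\|=\frac{\sqrt{21}}2+\frac{\sqrt5}4<3.$$

It may be desirable to give some directions more weight than others. The last result shows that the convex hull property essentially forbids it.

**Theorem 4.5.** *Let $p\ge3$ and $r\ne2$, and let $\mu$ be a finite Borel measure with full support on $\mathbb S^{p-1}$. The following are equivalent.*

*(a) For every $\mathcal X$ and $C$ as in Theorem 4.2, all $\rho_{r,\mu}$-medians belong to $\mathcal F_c(C)$.*

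*(b) Whenever $\mathcal X$ takes finitely many crisp values, all contained in a two-dimensional linear subspace $\Pi$, some $\rho_{r,\mu}$-median belongs to $\mathcal F_c(\Pi)$.*

*(c) There is an invertible linear map $\Lambda$ such that $\rho_{r,\mu}(A,B)=\rho_r(\Lambda A,\Lambda B)$ for all $A,B$.*

The exclusion of $r=2$ is necessary. In that case (b) holds for every $\mu$, by Hilbert space projection onto the convex hull of the support functions of the data.

## 5. Proofs

We begin with a classical observation.

**Lemma 5.1.** *Let $\Delta$ be integrable on $(a,\infty)$, with $\int_a^\infty\Delta=0$ and $\int_b^\infty\Delta\ge0$ for all $b>a$. Then $\int_a^\infty\varphi\Delta\ge0$ for every nondecreasing $\varphi$ such that $\varphi\Delta$ is integrable.*

*Proof.* A bounded nondecreasing function is a constant plus a positive mixture of indicators of right half-lines. The general case follows by truncation. ∎

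The next lemma is an analogue for Student's distribution of Sampford's theorem [12] on the convexity of the inverse Mills ratio.

**Lemma 5.2.** *The function $G(a)=W(a)^{-1}\int_a^\infty t\,w(t)\,dt$ maps $\mathbb R$ onto $(0,\infty)$ and satisfies $G'>0$, $G''\ge0$ and $G\ge aG'$.*

*Proof.* Put $q=p+r-2>0$ and $\kappa=(q+1)/q$. Then $G=(1+a^2)w/(qW)$ and $G'=(w/W)(G-a)>0$, so
$$(1+a^2)G'=qG(G-a).\tag{4}$$
As $a\to-\infty$ we have $G\to0$, and as $a\to\infty$ we have $G/a\to\kappa$. By (4), the corresponding limits of $G'$ are $0$ and $q\kappa(\kappa-1)=\kappa$.

Differentiating (4) twice shows that, at any point where $G''=0$,
$$(1+a^2)G'''=2qG'(G'-\kappa).$$
Thus $G'$ has no local maximum with value above $\kappa$ and no local minimum with value below $\kappa$. The first fact gives $G'\le\kappa$. If $G'(a_1)>G'(a_2)$ with $a_1<a_2$, then $G'$ would attain on $[a_1,\infty)$ an interior minimum below $\kappa$. Hence $G''\ge0$.

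The inequality $G\ge aG'$ is clear for $a\le0$. For $a>0$,
$$\frac{d}{da}\,\frac{(1+a^2)w}{a}=-qw-\frac{(1+a^2)w}{a^2}\le-(q+1)w.$$
Integrating to infinity gives $(1+a^2)w/a\ge(q+1)W$. Therefore $G\ge\kappa a\ge aG'$. ∎

*Proof of Proposition 3.1.* Define $a(\tau)$, for $\tau\ge0$, by $W(a(\tau))=W(-\infty)\exp(-\tau)$. Put $g(\tau)=G(a(\tau))$, with $g(0)=0$. Then $g$ is an increasing homeomorphism of $[0,\infty)$. Since $a'=W/w$, we have $g'=G-a$ and
$$\frac{g'}g=1-\frac a{G(a)},\qquad\frac{g''}{g'}=1-\frac1{G'(a)}.$$
By Lemma 5.2, $\log g$ is concave and $\log g'$ is convex on $(0,\infty)$.

For $\eta\ge0$, it follows that $g(\tau+\eta)/g(\tau)$ is nonincreasing in $\tau$ and $g'(\tau+\eta)/g'(\tau)$ is nondecreasing. In other words, the function
$$\gamma_\eta(v)=g\big(g^{-1}(v)+\eta\big),\qquad v\ge0,$$
is convex, and $\gamma_\eta(v)/v$ is nonincreasing.

Let $\xi$ be a standard exponential variable. The density of $a(\tau+\xi)$ is proportional to $w$ on $(a(\tau),\infty)$. Hence
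$$M_K(x)=\inf_{\tau\ge0}\mathrm E\big[s_K(x+\|x\|a(\tau+\xi)e)\big],\qquad\mathrm E[a(\tau+\xi)\mid\xi>\eta]=\gamma_\eta(g(\tau)).$$
As $g\ge0$, we have $M_K(x)\ge\langle y,x\rangle$ for each $y\in K$ with $\langle y,e\rangle\ge0$. So $M_K$ is finite and $M_K(x)+M_K(-x)\ge0=M_K(0)$. The same bound gives $K\cap e^\perp\subseteq F_K$ once sublinearity is known. Positive homogeneity is clear.

It remains to prove subadditivity when $x_1$, $x_2$ and $x=x_1+x_2$ are non-zero. Denote their norms by $\lambda_1,\lambda_2,\lambda$. Given $\tau_1,\tau_2\ge0$, put $v=\lambda_1g(\tau_1)+\lambda_2g(\tau_2)$ and choose $\tau$ with $\lambda g(\tau)=v$. Let
$$Z_i=\lambda_i\,a(\tau_i+\xi),\qquad Z=\lambda\,a(\tau+\xi).$$
Then $\mathrm E[Z]=\mathrm E[Z_1+Z_2]$. Since $\lambda\le\lambda_1+\lambda_2$, the two properties of $\gamma_\eta$ give
$$\lambda\gamma_\eta\Big(\frac v\lambda\Big)\le(\lambda_1+\lambda_2)\,\gamma_\eta\Big(\frac v{\lambda_1+\lambda_2}\Big)\le\lambda_1\gamma_\eta(g(\tau_1))+\lambda_2\gamma_\eta(g(\tau_2)).$$
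That is, $\mathrm E[Z_1+Z_2-Z\mid\xi>\eta]\ge0$ for all $\eta\ge 0$.

The function $h(t)=s_K(x+te)$ is convex and Lipschitz, so its right derivative $h'_+(Z)$ is a bounded nondecreasing function of $\xi$. By Lemma 5.1,
$$\mathrm E[h(Z_1+Z_2)]-\mathrm E[h(Z)]\ge\mathrm E[h'_+(Z)(Z_1+Z_2-Z)]\ge0.$$
Consequently,
$$M_K(x)\le\mathrm E[h(Z_1+Z_2)]\le\mathrm E[s_K(x_1+Z_1e)]+\mathrm E[s_K(x_2+Z_2e)].$$
Taking the infimum over $\tau_1$ and $\tau_2$ completes the proof. ∎

For a unit vector $\theta\in e^\perp$, the *profile* of $K$ is the convex Lipschitz function $f(t)=s_K(\theta+te)$. It is nonincreasing if $K\subseteq H$, and it tends to $\infty$ as $t\to\infty$ otherwise.

By the minimax theorem, $s_{K\cap H}(u)=\inf_{\lambda\ge0}s_K(u-\lambda e)$. The profiles of $K\cap H$ and $T_HK$ are therefore
$$f^-(t)=\inf_{b\le t}f(b),\qquad f^*=\max\{f^-,M_K(\theta)\}.$$
The next lemma identifies $f^*$ as the antitonic regression of $f$ with weight $w$. The contraction argument following it is the standard one for that regression; see [1].

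**Lemma 5.3.** *Let $K\not\subseteq H$ and $M=M_K(\theta)$. There is $a\in[-\infty,\infty)$ such that $f^*=f^-=f$ on $(-\infty,a]$, $f^*=M$ on $(a,\infty)$, and*
$$\int_b^\infty(f-M)w\ge0\quad\text{for all }b,\text{ with equality for }b=a.\tag{5}$$

*Proof.* The average in (3) is continuous on $[-\infty,\infty)$ and tends to $\infty$ with $a$. It thus has a minimizer $a$, which gives (5).

If $a=-\infty$, then $\int_{-\infty}^b(f-M)w\le0$ for all $b$, so $f^-\le M$ everywhere.

If $a$ is finite, the first-order condition is $f(a)=M$. Since $f$ is non-constant with mean $M$ on $(a,\infty)$, it takes a value below $M$ there. By convexity, $f$ decreases on $(-\infty,a]$. Hence $f^-=f\ge M$ up to $a$, and $f^-\le M$ afterwards. ∎

Below we write $J(v)=|v|^{r-1}\operatorname{sgn}v$.

*Proof of Theorem 4.1.* Clearly $T_H$ is a retraction. It preserves inclusion because both $K\cap H$ and $M_K$ increase with $K$.

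Let $f_1,f_2$ be the profiles of $K,L$, and put $d=f_1-f_2$ and $d^*=f_1^*-f_2^*$. By convexity of $|\cdot|^r$,
$$|d|^r-|d^*|^r\ge rJ(d^*)(f_1-f_1^*)+rJ(-d^*)(f_2-f_2^*).$$
All terms are integrable against $w$. The first term on the right is zero if $K\subseteq H$. Otherwise it vanishes outside the interval $(a,\infty)$ of Lemma 5.3. On that interval $d^*=M_K(\theta)-f_2^*$ is nondecreasing, so the integral of the term is non-negative by (5) and Lemma 5.1. The second term is symmetric. By (2), $T_H$ is nonexpansive.

For $r>1$, the displayed inequality is strict wherever $d\ne d^*$. Hence
$$\rho_r(T_HK,L)<\rho_r(K,L)\qquad\text{if }r>1,\ K\not\subseteq H,\ L\subseteq H.\tag{6}$$

For a general $C$ we use a minimality argument in the manner of Bruck [3]. First let $r>1$. Let $\mathcal S$ be the set of inclusion-preserving nonexpansive self-maps of $\mathcal K_c(\mathbb R^p)$ that fix every element of $\mathcal K_c(C)$. It contains the identity, and it is compact for pointwise convergence by Tychonoff's theorem.

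Take $y\in C$, a dense sequence $(K_j)$, and $c_j>0$ with $\sum_j c_j\rho_r(K_j,\{y\})<\infty$. Let $S\in\mathcal S$ minimize the continuous functional $\sum_j c_j\rho_r(SK_j,\{y\})$. If $SK_j\not\subseteq H$ for some $j$ and some halfspace $H\supseteq C$, then $T_H\circ S\in\mathcal S$ gives a smaller value, by (6). Thus $SK_j\subseteq C$ for all $j$, and $S$ is the required retraction by continuity.

Call this retraction $S_r$. Since $\rho_1(S_rK,S_rL)\le\rho_r(K,L)$, the maps $S_r$ have a pointwise cluster point as $r\downarrow1$, and it is the required retraction for $r=1$.

Finally, a continuous inclusion-preserving map sends the levels of a fuzzy set to the levels of a fuzzy set. Integration in $\alpha$ gives the last assertion. ∎

For $r=1$ we need a substitute for (6). Let $f$ be the profile of a set not contained in $H$. Then $R=\{f^-<f\}$ is an open right half-line or the whole line. On $R$, the function $f$ is strictly increasing and $f^-=\inf_Rf=\inf_{\mathbb R}f$.

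Let $k$ be continuous and nonincreasing. We say that $k$ *crosses* $f$ if $k(t_0)=f(t_0)$ for some $t_0\in R$. For $m\in\mathbb R$, put $\sigma=1$ on $\{k<m\}$ and $\sigma=-1$ elsewhere. For any function $f$ we have the identity
$$|f-k|-|m-k|=\delta+\sigma(f-m),\qquad\delta:=|f-k|-\sigma(f-k)\ge0.\tag{7}$$

**Lemma 5.4.** *Let $r=1$.*

*(i) If $k$ does not cross $f$, then $f^-$ is finite and $\int|f^--k|w<\int|f-k|w$.*

*(ii) If $k$ crosses $f$ at $t_0$ and $\delta=0$ almost everywhere on $R$, then $\{k<m\}=(t_0,\infty)$ and $f(t_0)=m$.*

*(iii) If $k$ is the profile of a subset of $H$ and crosses $f$, then $\int|f^*-k|w<\int|f-k|w$.*

*Proof.* (i) Since $f-k\to\infty$, we have $k<f$ throughout $R$. As $k$ is nonincreasing, $k\le\inf_Rf=f^-<f$ on $R$. Outside $R$ we have $f^-=f$.

(ii) On $R$, the function $f-k$ is negative before $t_0$ and positive after it. The monotone function $\sigma$ must have the same signs. By continuity, $m=k(t_0)=f(t_0)$.

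(iii) Take $a$ and $m=M$ from Lemma 5.3, and note that $R\subseteq(a,\infty)$. By (5) and (7),
$$\int\big(|f-k|-|f^*-k|\big)w=\int_a^\infty\delta w+2\int_{\{t>a:\,k(t)<M\}}(f-M)w,$$
and both terms are non-negative. If the first vanishes, then (ii) shows that the second is positive. ∎

*Proof of Theorem 4.2.* It suffices to prove the inclusion when $C$ is a halfspace $H$. Let $A$ be a median with $A_0\not\subseteq H$. Then $A_\alpha\not\subseteq H$ for all small $\alpha>0$.

If $r>1$, then (6) gives $\rho_r(T_HA,\mathcal X)<\rho_r(A,\mathcal X)$ almost surely, which is impossible.

Let $r=1$. By Theorem 4.1 and the optimality of $A$, we have $\rho_1(T_HA,\mathcal X)=\rho_1(A,\mathcal X)$ almost surely. Fix an outcome for which this holds and $\mathcal X_0\subseteq H$. By Lemma 5.4(iii), for almost every $(\theta,\alpha)$ with $A_\alpha\not\subseteq H$, the profile of $\mathcal X_\alpha$ does not cross that of $A_\alpha$.

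By Lemma 5.4(i), $A_\alpha\cap H$ is non-empty for almost all $\alpha$, hence for all $\alpha$. By the same lemma, the fuzzy set defined by these intersections is strictly closer to $\mathcal X$ than $A$ is. This fuzzy set does not depend on the outcome, so $A$ is not a median.

For bounded $C$, the continuous function $\mathrm E[\rho_r(\cdot,\mathcal X)]$ attains its minimum on the compact set $\mathcal F_c(C)$. By Theorem 4.1, that minimum is global. ∎

Compressing only the levels above $\beta$ can destroy their inclusion in the lower levels. In the plane this can be repaired.

*Proof of Theorem 4.3.* The last assertion follows from the first by left-continuity of the levels, together with Theorem 4.2 for $\alpha=0$. For the first, we may assume that $\beta>0$ and $C=H$. Let $A$ be a 1-median, and let $X$ denote any fuzzy set with $X_\beta\subseteq H$.

**Step 1. $A_1$ meets $H$.** Suppose that it does not. Let $S_+$ and $S_-$ be the two open half-circles with endpoints $\pm e$. For $y\in e^\perp$ put
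$$I_\pm(y)=\int_0^1\!\!\int_{S_\pm}\big(\langle y,u\rangle-s_A(u,\alpha)\big)_+\,d\mathcal V_2(u)\,d\alpha.$$
The continuous function $I_+-I_-$ tends to $+\infty$ at one end of the line $e^\perp$ and to $-\infty$ at the other. Fix $y$ with $I_+(y)=I_-(y)$, and let $B_\alpha=\operatorname{conv}(A_\alpha\cup\{y\})$.

Take $z\in X_1$. The convex set
$$\{u\in\mathbb R^2:\ s_A(u,1)<\langle y,u\rangle,\ \langle z,u\rangle<\langle y,u\rangle\}$$
misses the line $\mathbb Re$, because $s_A(e,1)>0$ and $\langle z,-e\rangle\ge0$. So it misses one of the half-circles, say $S_+$.

For $u\in S_+$, the inequality $s_A(u,\alpha)<\langle y,u\rangle$ then implies $s_X(u,\alpha)\ge\langle z,u\rangle\ge\langle y,u\rangle$. Replacing $A$ by $B$ thus lowers the contribution of $S_+$ to $\rho_1(\cdot,X)$ by exactly $I_+(y)$.

The contribution of $S_-$ rises by at most $I_-(y)$. It rises by strictly less, because both $s_B$ and $s_X$ exceed $s_A$ for $(u,\alpha)$ near $(-e,1)$. Hence $\rho_1(B,X)<\rho_1(A,X)$ for every such $X$, a contradiction.

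**Step 2. A competitor.** Suppose that $A_\alpha\not\subseteq H$ for some $\alpha>\beta$. By Step 1, $A_\beta$ meets $e^\perp$. Fix one of the two unit vectors $\theta\in e^\perp$. Let $f_\alpha$ be the profile of $A_\alpha$ and let $M_\alpha=M_{A_\alpha}(\theta)$. For $m\ge m_0:=\inf f_\beta>-\infty$, put
$$b_\alpha=\begin{cases}\max\{f_\alpha^-,\min(M_\alpha,m)\},&\alpha>\beta,\\ \max\{f_\alpha,m\},&\alpha\le\beta.\end{cases}$$
The integral $\iint(b_\alpha-f_\alpha)w\,dt\,d\alpha$ is continuous in $m$ and tends to $\infty$ with $m$. It is non-positive at $m_0$, since then $b_\alpha=f_\alpha$ for $\alpha\le\beta$, while $b_\alpha\le f_\alpha^*$ for $\alpha>\beta$. Choose $m=m(\theta)\ge m_0$ making it zero.

The segment $I=\{y\in e^\perp:\langle y,\theta\rangle\le m(\theta)\text{ for both }\theta\}$ contains $A_\beta\cap e^\perp$. If $\alpha>\beta$ and $A_\alpha\not\subseteq H$, then $I$ and $F_{A_\alpha}$ both contain the non-empty set $A_\alpha\cap e^\perp$. They are intersecting segments of a line, so the support function of their intersection is the minimum of their support functions. Therefore the $b_\alpha$ are the profiles of the decreasing family
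$$B_\alpha=\begin{cases}\operatorname{conv}\big((A_\alpha\cap H)\cup(F_{A_\alpha}\cap I)\big),&\alpha>\beta,\\ \operatorname{conv}(A_\alpha\cup I),&\alpha\le\beta.\end{cases}$$

**Step 3. Comparison.** Let $k_\alpha$ be the profile of $X_\alpha$. We claim that, for each $\theta$,
$$\iint|b_\alpha-k_\alpha|\,w\le\iint|f_\alpha-k_\alpha|\,w.\tag{8}$$
We also claim that equality implies that $k_\alpha$ does not cross $f_\alpha$, for almost every $\alpha>\beta$ with $A_\alpha\not\subseteq H$.

Let $\Gamma=\{\alpha>\beta:M_\alpha>m\}$. For $\alpha>\beta$ outside $\Gamma$ we have $b_\alpha=f_\alpha^*$. These levels are covered by the proof of Theorem 4.1 and by Lemma 5.4(iii).

At the remaining levels, $b=m$ on the set
$$Z=\{(\alpha,t):\alpha\in\Gamma,\ f_\alpha^-(t)\le m\}\cup\{(\alpha,t):\alpha\le\beta,\ f_\alpha(t)<m\},$$
and $b=f$ outside it. Indeed, for $\alpha\in\Gamma$, on the set $R_\alpha=\{f_\alpha^-<f_\alpha\}$ we have $f_\alpha^-=\inf f_\alpha\le m_0\le m$, so $\{\alpha\}\times R_\alpha\subseteq Z$.

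The choice of $m$ gives $\iint_Z(f-m)w=0$. Put $U=Z\cap\{k<m\}$. By (7), the contribution of $Z$ to the right side of (8) exceeds its contribution to the left side by
$$\iint_Z\delta w+2\Theta,\qquad\Theta:=\iint_U(f-m)w=\iint_{Z\setminus U}(m-f)w.$$
We show that $\Theta\ge0$.

*Case I: $U$ has no point with $\alpha\le\beta$.* Each non-empty section of $U$ is a right half-line or the whole line, at a level $\alpha\in\Gamma$. The weighted mean of $f_\alpha$ over it is at least $M_\alpha>m$. So $\Theta\ge0$, strictly if $U$ has positive measure.

*Case II: $(\alpha',t')\in U$ for some $\alpha'\le\beta$.* For $\alpha\in\Gamma$, nestedness gives $f_\alpha(t')<m$ and $k_\alpha(t')<m$. If $(\alpha,t)\in Z\setminus U$, then $k_\alpha(t)\ge m$, so $t<t'$. By convexity, $f_\alpha(t)\le\max\{f_\alpha^-(t),f_\alpha(t')\}\le m$. Thus $f\le m$ on all of $Z\setminus U$. So $\Theta\ge0$, strictly if $f<m$ on a subset of $Z\setminus U$ of positive measure.

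Now suppose that $\delta=0$ almost everywhere on $Z$, and that crossing occurs on a subset of $\Gamma$ of positive measure. By Lemma 5.4(ii), both $U$ and $(Z\setminus U)\cap\{f<m\}$ have positive measure. Hence $\Theta>0$ in either case, and both claims are proved.

Since $A$ is a 1-median, equality holds in (8) for both $\theta$ and almost every value $X$ of $\mathcal X$. By Lemma 5.4(i), replacing $A_\alpha$ by $A_\alpha\cap H$ for all $\alpha>\beta$ strictly reduces the distance to $\mathcal X$ almost surely. This is a contradiction. ∎

The last proof uses Kakutani's theorem [10]: a real normed space of dimension at least three is an inner product space if each two-dimensional subspace is the range of a projection of norm one. The identity (11) below is a linear regression property of $\mu$. The link between such properties and elliptical symmetry is classical; see Hardin [9].

*Proof of Theorem 4.5.* Theorem 4.2 applied to $\Lambda\mathcal X$ gives (c)⇒(a). Finitely many crisp values always have a median, by (1) and the compactness of balls, so (a)⇒(b).

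Assume (b). Write $\rho=\rho_{r,\mu}$, $\ell_z=\langle z,\cdot\rangle$, and $\|\cdot\|_\mu$ for the norm of $L^r(\mu)$. By a plane we mean a two-dimensional linear subspace.

**Step 1. Simultaneous approximation.** For each plane $\Pi$ and each $B\in\mathcal K_c(\mathbb R^p)$, there is $B'\in\mathcal K_c(\Pi)$ with
$$\rho(B',K)\le\rho(B,K)\qquad\text{for all }K\in\mathcal K_c(\Pi).\tag{9}$$
By compactness of balls, it suffices to treat finitely many sets $K_1,\dots,K_n$. The vectors that dominate $(\rho(B',K_i))_i$ coordinate-wise, for some $B'\in\mathcal K_c(\Pi)$, form a closed convex subset of $\mathbb R^n$. If $(\rho(B,K_i))_i$ lay outside it, separation would give probabilities $\lambda_i$ with
$$\sum_i\lambda_i\rho(B,K_i)<\sum_i\lambda_i\rho(B',K_i)\qquad\text{for all }B'\in\mathcal K_c(\Pi).$$
In view of (1), this contradicts (b).

**Step 2. Localization at a large square.** Let $\Pi$ be a plane with $\mu(\Pi^\perp)=0$; by Fubini's theorem, almost every plane qualifies. Let $x=(x_1,x_2)$ be the orthogonal projection of $u$ onto $\Pi$, in orthonormal coordinates with $\mu\{x_1x_2=0\}=0$. All but countably many choices of axes are admissible. Put $h=|x_1|+|x_2|$, the support function of a square $Q\subseteq\Pi$.

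Let $\mathcal C\subseteq L^r(\mu)$ be the convex cone of positively homogeneous functions of $x$ that are convex on each open quadrant. Let $\mathcal C_0$ consist of its continuous piecewise linear members. If $d\in\mathcal C_0$, then $jh+d$ is sublinear for large $j$, because $jh$ corrects any concave kinks along the axes.

Moreover, $\mathcal C_0$ is dense in $\mathcal C$. On a quadrant, write $d=h\,c(t)$ with $t=|x_2|/h\in(0,1)$ and $c$ convex. Approximate $c$ increasingly by maxima of finitely many affine functions. Then take maxima with steep affine functions near $0$ and $1$, so that all endpoint values in the four quadrants agree. Dominated convergence applies at both stages.

Fix $z\in\mathbb R^p$. Apply (9) to $B=jQ+z$, and put $\phi_j=s_{B'}-jh\in\mathcal C$. For each $d\in\mathcal C_0$ and all large $j$,
$$\|\phi_j-d\|_\mu\le\|\ell_z-d\|_\mu.$$
In particular, $(\phi_j)$ is bounded in $L^r(\mu)$. Convexity and the full support of $\mu$ make it locally uniformly bounded on the open quadrants, so a subsequence converges there pointwise. By Fatou's lemma and density, the limit $\phi$ belongs to $\mathcal C$ and satisfies $\|\phi-d\|_\mu\le\|\ell_z-d\|_\mu$ for all $d\in\mathcal C$.

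Replacing $d$ by $\phi+d/\varepsilon$ gives $\|d\|_\mu\le\|d+\varepsilon(\phi-\ell_z)\|_\mu$ for $\varepsilon>0$. Differentiating at $\varepsilon=0$, we obtain
$$\int J(d)(\phi-\ell_z)\,d\mu\ge0\qquad\text{for all }d\in\mathcal C\text{ with }d\ne0\ \mu\text{-a.e.}\tag{10}$$

**Step 3. Linear regression.** Fix a quadrant. Let $\psi$ be the image under $t$ of the signed measure $h^{r-1}(\phi-\ell_z)\,d\mu$ restricted to that quadrant. Use (10) with $d=h\,c(t)$ on the quadrant, and with $d=h$ and then $d=-h$ on the other three. Adding the two inequalities gives
$$\int J(c)\,d\psi\ge0$$
for every bounded convex $c$ such that $c(t)\neq0$ $\mu$-almost everywhere on the quadrant. Equality holds when $c$ is affine. We deduce that $\psi=0$.

- If $r=1$, take $c(t)=t-a$. Then $\int\operatorname{sgn}(t-a)\,d\psi=0$ for all but countably many $a\in\mathbb R$, so $\psi=0$.
- If $r>1$, then $\int(1+\varepsilon t)^{r-1}d\psi=0$ for small $|\varepsilon|$. Since $(r-1)(r-2)\ne0$, the measure $\psi$ annihilates $1$, $t$ and $t^2$. Taking $c=1+\varepsilon\gamma$ with $\varepsilon\downarrow0$ gives $\int\gamma\,d\psi\ge0$ for every bounded convex $\gamma$. Each function in $C^2[0,1]$ becomes convex after adding a multiple of $t^2$, so again $\psi=0$.

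Thus
$$\int\Phi(x)(\phi-\ell_z)\,d\mu=0\tag{11}$$
for every Borel function $\Phi$ that is positively homogeneous of degree $r-1$ and bounded on the unit circle.

This property determines $\phi$ almost everywhere among the positively homogeneous functions of $x$ in $L^r(\mu)$. Indeed, given two solutions $\phi$ and $\phi'$, take $\Phi=\|x\|^{r-1}\operatorname{sgn}(\phi-\phi')$. So $\phi$ depends linearly on $z$ and does not depend on the axes.

Replacing $z$ by $-z$ shows that $\phi$ is also concave, hence linear, on each open quadrant. Changing the axes shows that it is a single linear function. We may therefore write $\phi=\ell_{Pz}$, where $P$ is a linear projection onto $\Pi$.

**Step 4. The Euclidean structure.** Consider the norm $N(z)=\|\ell_z\|_\mu$ on $\mathbb R^p$. Taking $\Phi=J(\ell_{Pz})$ in (11) and using Hölder's inequality gives $N(Pz)\le N(z)$. Almost every plane is thus the range of a projection of norm one, and by compactness so is every plane. By Kakutani's theorem, $N$ is Euclidean.

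For an invertible linear map $\Lambda$, we have $\rho_{r,\mu}(\Lambda A,\Lambda B)=\rho_{r,\mu'}(A,B)$, where $\mu'$ is the image of $\|\Lambda^\top u\|^rd\mu(u)$ under $u\mapsto\Lambda^\top u/\|\Lambda^\top u\|$. The measure $\mu'$ also satisfies (b). So we may assume that $N$ is the standard norm, and it remains to prove that $\mu$ is a multiple of $\mathcal V_p$.

Projections of norm one are now orthogonal. For almost every plane $\Pi$, (11) therefore gives
$$\int\Phi(x)\langle z,u\rangle\,d\mu(u)=0\qquad\text{for all }z\perp\Pi.\tag{12}$$

**Step 5. Uniformity.** For an integer $k\ge1$, let $\Psi(\zeta)=|\zeta|^{r-k}\zeta^k$ on $\mathbb C$, with $\Psi(0)=0$. For orthonormal $y_1,y_2$, put
$$\Xi(y_1,y_2)=\int\Psi\big(\langle y_1,u\rangle+i\langle y_2,u\rangle\big)\,d\mu(u).$$
This function is Lipschitz. The partial derivatives of $\Psi$ are homogeneous of degree $r-1$. By (12), at almost every pair, the derivative of $\Xi$ in $y_1$ along the unit sphere of $y_2^\perp$ vanishes.

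That sphere is connected because $p\ge3$. By Fubini's theorem and continuity, $\Xi$ is constant in $y_1$ for each $y_2$. Likewise it is constant in $y_2$ for each $y_1$. Any two vectors have a common unit normal, so $\Xi$ is constant. Rotating the pair within its plane by $\pi/k$ changes the sign of $\Xi$, whence $\Xi=0$.

Let $\mathcal N$ be the space of continuous functions on $\mathbb S^{p-1}$ all of whose orthogonal transforms have zero $\mu$-integral. It is closed and invariant, so it contains the spherical harmonic components of its members. It contains $\Psi(u_1+iu_2)$, whose inner product with the harmonic $(u_1+iu_2)^k$ is positive. By irreducibility, $\mathcal N$ contains all spherical harmonics of degree $k$. As $k\ge1$ was arbitrary, $\mu$ is a multiple of $\mathcal V_p$. ∎

## 6. Discussion

The identification of 1-medians with support medians in [6] is one-dimensional, but its consequences for the position of the median reach further. Containment at every level persists in the plane and fails from dimension three onwards. Containment of the support persists in all dimensions. In practice, a convex constraint satisfied by the supports of all observations need not be imposed when computing a $D_r$-median, since every solution satisfies it.

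These results do not conflict with the characterizations of Euclidean norms in [2, 5, 11]. Those concern convex combinations of the observations, which here would be Minkowski combinations. Theorem 4.2 concerns the larger class of fuzzy sets supported in the convex hull of the data. Theorem 4.5 shows that a Euclidean structure is still forced, this time on the measure that weights the directions.

We have not determined whether Theorem 4.3 extends to $D_r$-medians for all $r>1$. Also, the retraction in Theorem 4.1 is explicit only for halfspaces. A formula for polytopes would be useful for computation.
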